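\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Identifiability of a Coalescent-based Population Tree Model with Gene Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population histories that combine splits, size changes, admixture pulses and continuous migration are routinely estimated from the joint allele frequency spectrum. Identifiability is known for a single population and for trees without gene flow. We prove it for histories with gene flow. Under infinite-sites mutation, the folded joint spectrum determines every split, every pulse, and all population sizes and migration rates as functions of time. The numbers of populations and epochs are arbitrary, the rates are piecewise analytic, the root distribution is unknown, and there is no genericity assumption. We do assume that there are no unsampled populations. In the mutation-free model of Nielsen et al.\ the same holds, up to a change of clock, whenever the coexisting populations are connected by migration. For compact parametric families a finite sample suffices, and the maximum likelihood estimator is consistent.
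\end{abstract}

\section{Introduction}

A population tree records how present-day populations descend from one ancestral population, the root. Real populations seldom stay isolated after they split. They exchange migrants, continuously or in short pulses, and their sizes change. We call a population tree together with these features a \emph{history}. Its parameters are of two kinds. The \emph{events} are the splits and pulses. The \emph{rates} of drift and migration are functions of time between the events.

Histories are commonly estimated from the joint frequency spectrum, which tabulates polymorphic sites by their allele-counts in each population \cite{gea09,eea13,jea17}. Identifiability asks whether two different histories can have the same spectrum. For example, can a recent secondary contact imitate migration that never stopped? Can a change of size imitate gene flow?

Here we prove that they cannot, for any finite number of sampled populations and any piecewise analytic rates. This includes constant and exponential epochs, isolation with migration, secondary contact, ancient migration, one-way migration and pulses, in any combination. We also treat the mutation-free model of \cite{nea98,rea08}, with migration added between its branches.

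The two closest results concern models without gene flow. RoyChoudhury \cite{r13} proved that the mutation-free tree model is identifiable from two lineages per tip, given an identifiable root distribution. Bhaskar and Song \cite{bs14} proved that the spectrum of one population identifies piecewise constant, exponential and related size histories. Some regularity assumption is needed, since Myers et al.\ \cite{mea08} found distinct smooth size histories with equal spectra. Species tree topologies are identifiable from site patterns \cite{ck15}, and there are many results on restricted classes of species networks, surveyed in \cite{s26}; these do not allow continuous migration. For pairwise coalescence times, population structure and size change are confounded \cite{mea16}. Separating structure from admixture remains a practical difficulty \cite{g26}. We know of no earlier general identifiability theorem for the joint spectrum with continuous migration.

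The proof of \cite{r13} reduces the tree to subtrees, and that of \cite{bs14} reduces the spectrum to values of one Laplace transform. Migration prevents both reductions. We use large samples instead. We show that the spectrum of a large sample is much smoother in time than its coalescence rate would suggest, and that two different sets of rates cannot both produce this smoothness. Thus the most recent epoch is identified. It can then be removed, and the argument repeated. The idea that rare alleles measure gene flow goes back to Slatkin \cite{s85}, and the boundary singularities that underlie our calculation are studied in \cite{em16}. In the mutation-free case we adapt a familiar device from partial differential equations: if two operators send a function to smoother functions, then their commutator gives a further constraint.

\section{The model}

For vectors $n,a,b$ of non-negative integers write $|n|=\sum_i n_i$, $x^a=\prod_i x_i^{a_i}$ and $(1-x)^b=\prod_i(1-x_i)^{b_i}$. Let $e_i$ be the $i$th unit vector and $\one=(1,\dots,1)$. Time $t$ runs backward from the present. A history $T$ of $P\ge2$ populations consists of the following.

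\begin{enumerate}
\item Times $0=t_0<t_1<\dots<t_K$. During the epoch $[t_{k-1},t_k]$ there are $P_k\ge2$ populations, with $P_1=P$. Beyond $t_K$ there is $P_{K+1}=1$ population, the root.
\item In each epoch, rates $c_i(t)>0$ and $m_{ij}(t)\ge0$ $(i\ne j)$, real-analytic on the closed epoch. Each pair of lineages in population $i$ coalesces at rate $c_i(t)$, the reciprocal of the population size. Each lineage in $i$ moves to $j$ at rate $m_{ij}(t)$. This is the structured coalescent \cite{k82,n90}.
\item At each $t_k$, a stochastic $P_k\times P_{k+1}$ matrix $A_k$ of rank $P_{k+1}$. Each lineage in $i$ moves independently to $j$ with probability $A_k(i,j)$.
\item A mutation rate $\theta\ge0$. Before the root is reached, each lineage mutates at rate $\theta$, each time at a new site.
\item A root measure $\mu$ on $(0,1)$ with $0<\int x(1-x)\,\mu(dx)<\infty$. The expected number of further sites with root frequency in $dx$ is $\mu(dx)$. At such a site the lineages that reach the root carry allele `1' independently with probability $x$.
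\end{enumerate}

The matrices describe splits, admixture pulses, and the founding of a population as a mixture of others that persist. A boundary with $A_k=I$ is only a change of rates. The rank condition excludes unsampled (`ghost') populations and the fusion of two populations into one. The measure $\mu$ may be a Beta distribution, or the spectrum left by any size history of the root population. With $\theta=0$, no migration and only splits, we have the model of \cite{nea98,rea08,r13}, with branch-lengths $\int c_i\,dt$.

Let $S(t,n)$, $n\ne0$, be the expected number of polymorphic sites in a sample of $n_i$ lineages from each population $i$ at time $t$. At a boundary we write $t-$ for the recent side and $t+$ for the older side. Define
\[
D_if(n)=\binom{n_i}{2}\bigl(f(n-e_i)-f(n)\bigr),\qquad
B_{ij}f(n)=n_i\bigl(f(n-e_i+e_j)-f(n)\bigr).
\]
The lineage counts have generator $G(t)=\sum_ic_i(t)D_i+\sum_{i\ne j}m_{ij}(t)B_{ij}$. Within an epoch,
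\begin{equation}\label{eq:S}
-\partial_tS=G(t)S+\theta\ell,\qquad \ell(n)=|n|\,1_{\{|n|\ge2\}}.
\end{equation}
As $|n|$ never increases, this is a finite linear system on each set $\{|n|\le N\}$. Clearly $S(t,n)\le C|n|$.

For $a,b\ne0$, let $\Lambda_t(a,b)$ be the expected number of sites at which $a$ specified lineages all carry one allele and $b$ further lineages all carry the other. The \emph{folded joint spectrum} of a sample $n$ is the array $\prod_i\binom{n_i}{r_i}\Lambda_0(r,n-r)$, $r\ne0,n$. It does not require knowledge of the ancestral allele, and its entries sum to $2S(0,n)$. Conversely, consistency under subsampling gives
\begin{equation}\label{eq:h}
h_j(t,a):=\Lambda_t(a,e_j)=S(t,a+e_j)-S(t,a)
\end{equation}
and $\Lambda_t(a,b+e_j)=\Lambda_t(a,b)-\Lambda_t(a+e_j,b)$. Thus knowing all folded spectra is the same as knowing $S(0,\cdot)$.

For a polynomial $f=\sum_nf_nx^n$ that vanishes at $0$ and $\one$, put $\Lambda_t(f)=-\sum_nf_nS(t,n)$. The last two identities show that $\Lambda_t(x^a(1-x)^b)=\Lambda_t(a,b)\ge0$. A linear functional on polynomials that is non-negative on every $x^a(1-x)^b$ is integration against a unique finite measure on the unit cube \cite{hs33}. Hence $S(t,\cdot)$ determines finite measures $\nu_t^{ij}$ on the cube with
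\begin{equation}\label{eq:nu}
\Lambda_t\bigl(x_i(1-x_j)g\bigr)=\int g\,d\nu_t^{ij}\quad\text{for all polynomials }g.
\end{equation}
Here $i=j$ is allowed. At a boundary with matrix $A$, the lineages move independently, so
\begin{equation}\label{eq:event}
\Lambda_{t-}(f)=\Lambda_{t+}(f\circ A).
\end{equation}
At the root, $\Lambda_{t_K+}(f)=\int(f(x)+f(1-x))\,\mu(dx)$. This functional determines the \emph{folded} root measure, that is, $\mu$ plus its reflection about $1/2$.

\section{Identifiability}

Some changes of $T$ are plainly invisible in the folded spectrum. We may renumber ancestral populations, insert a boundary at which nothing happens, or replace $\mu$ by a measure with the same folding. We may change the unit of time. If $\theta=0$ we may make any increasing change of clock that is analytic on each closed epoch and has positive derivative. Finally, multiplying $(\theta,\mu)$ by a constant only rescales the spectrum. Histories related by these operations are called \emph{equivalent}.

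We call $T$ \emph{connected} if, at each time in each closed epoch, the graph that joins $i$ and $j$ when $m_{ij}(t)+m_{ji}(t)>0$ is connected.

\begin{theorem}
Let $T$ be a history of $P\ge2$ populations such that either
\begin{enumerate}
\item[(a)] $\theta>0$, or
\item[(b)] $\theta=0$ and $T$ is connected.
\end{enumerate}
Let $T'$ be any history of the same populations. If the folded joint spectra of $T$ and $T'$ are proportional for all sample sizes, then $T$ and $T'$ are equivalent.
\end{theorem}

If $\theta>0$ is known and the spectrum is known in absolute terms, then the unit of time is fixed as well.

We will show that $S(t-,\cdot)$ identifies the event at $t$ (Proposition \ref{p:event}), and that $S(t+,\cdot)$ identifies the rates in the epoch that begins at $t$ (Propositions \ref{p:mut} and \ref{p:drift}). The theorem will follow by induction over the epochs.

When studying one epoch we shift time so that it begins at $0$ and contains $[0,\delta]$, with $0<\delta\le1$, and we write $P$ for its number of populations. Let $c_*=\min_ic_i$ and $M=\max_i\sum_jm_{ij}$, the extrema being taken also over $[0,\delta]$. The letters $C$ and $\kappa$ denote positive constants that may depend on the history but not on the sample. Let $Z_s$ be the vector of lineage counts at time $s$. We use the comparison principle for finite linear systems whose off-diagonal coefficients are non-negative.

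Two elementary bounds will be needed. First,
\begin{equation}\label{eq:low}
\Lambda_t(a,b)\ge \exp(-C|a+b|^2).
\end{equation}
Indeed, $k$ lineages reach the root without coalescing with probability at least $e^{-Ck^2}$, and $\mu$ charges some interval $[\eta,1-\eta]$ with $\eta>0$.

Second, the total coalescence rate in a state with $|n|=k$ is at least $\lambda_k=c_*k(k-P)_+/(2P)$. Let $\rho(s,k)$ be the second moment at time $s$ of the pure death process with rates $\lambda_\cdot$ started at $k$. It is non-decreasing in $k$, with $\rho(0,k)=k^2$ and $\partial_s\rho(s,k)=\lambda_k(\rho(s,k-1)-\rho(s,k))$. Since $\lambda_k(2k-1)\ge\kappa k^3-C$, the forward equation and Jensen's inequality give $\partial_s\rho\le-\kappa\rho^{3/2}+C$. Hence, whatever the migration rates,
\begin{equation}\label{eq:down}
\E_n|Z_s|^2\le\rho(s,|n|)\le C\min(|n|,1/s)^2,\qquad 0<s\le\delta.
\end{equation}

\subsection{Identifiability of splits and pulses}

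\begin{proposition}\label{p:event}
Suppose that two histories have a boundary at $t$, with matrices $A$ and $A'$, and that $S(t-,\cdot)=S'(t-,\cdot)$. Then, after renumbering the older populations, $A=A'$ and $S(t+,\cdot)=S'(t+,\cdot)$.
\end{proposition}

\begin{proof}
Let $\mathcal K_{t\pm}$ be the convex hull of $0$, $\one$ and the support of $\sum_{i,j}\nu_{t\pm}^{ij}$. Let $q$ be the number of columns of $A$. We claim that $\mathcal K_{t+}=[0,1]^q$. This is trivial if $q=1$.

Otherwise let $v\ne0,\one$ be a vertex of the cube, and choose $i,j$ with $v_i=1$, $v_j=0$. Put $a=Nv+e_i$ and $b=N(\one-v)+e_j$. These two groups of lineages lie in different populations. If no lineage migrates during the next $\delta$ units of time, then the groups have disjoint sets of ancestors at the end of that period. So, with $Z$ denoting the process without migration started at $a+b$, Eq.~(\ref{eq:low}) gives
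\[
\Lambda_{t+}(a,b)\ge\E\exp\Bigl(-M\int_0^\delta|Z_s|\,ds-C|Z_\delta|^2\Bigr).
\]
By Jensen's inequality and Eq.~(\ref{eq:down}), this is at least $N^{-C}$ for $N\ge2$. But $\Lambda_{t+}(a,b)=\int(x^v(1-x)^{\one-v})^N\,d\nu_{t+}^{ij}$, which would decay exponentially if $v$ were outside the support. This proves the claim.

Let $\sigma_k>0$ be the column sums of $A$. By Eqs.~(\ref{eq:nu}) and (\ref{eq:event}), $\sum_{i,j}\nu_{t-}^{ij}$ is the image under $A$ of $\sum_{k,l}\sigma_k\sigma_l\nu_{t+}^{kl}$. Thus $\mathcal K_{t-}=A[0,1]^q$. As $A$ is injective, this is a parallelotope whose edges at the vertex $0$ are the columns of $A$. The set $\mathcal K_{t-}$ depends only on $S(t-,\cdot)$, so $A$ and $A'$ have the same columns.

Finally, let $A^{-}$ be a left inverse of $A$. Every polynomial $g$ vanishing at $0$ and $\one$ equals $f\circ A$, where $f=g\circ A^-$ also vanishes at $0$ and $\one$. So Eq.~(\ref{eq:event}) determines $\Lambda_{t+}$. It therefore determines $S(t+,n)=\frac12\Lambda_{t+}(1-x^n-(1-x)^n)$.
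\end{proof}

\subsection{The spectrum of a large sample}

Write $S(t,\cdot)=\sum_rS_rt^r$ and $G(t)=\sum_rG_rt^r$ for the Taylor series at the start of the epoch. Eq.~(\ref{eq:S}) becomes
\begin{equation}\label{eq:rec}
(r+1)S_{r+1}=-\sum_{l=0}^rG_lS_{r-l}-1_{\{r=0\}}\theta\ell.
\end{equation}
A sample of size $|n|$ loses a fixed fraction of its lineages in time of order $1/|n|$. One might therefore expect each time derivative to cost a factor $|n|$. The first lemma shows that it costs at most $|n|^{1/2}$.

\begin{lemma}\label{l:time}
For each $r$ there is $C_r$ such that $|S_r(n)|\le C_r|n|^{1+r/2}$ for all $n\ne0$.
\end{lemma}

\begin{proof}
The rates are holomorphic on a convex complex neighbourhood of $[0,\delta]$. So is each $S(\cdot,n)$, by Eq.~(\ref{eq:S}). For small complex $\zeta$, put $Y(s,n)=S(\delta+s(\zeta-\delta),n)$, $0\le s\le1$. Then $\partial_sY=(\delta-\zeta)(GY+\theta\ell)$, where $G$ is evaluated along the segment.

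Each complex rate $w=(\delta-\zeta)c_i$ is within $C|\zeta|$ of a real number that is at least $\delta c_*$. Hence $|w|\ge\kappa$ and $|w|-\operatorname{Re}w\le C|\zeta|^2$. Each rate $w=(\delta-\zeta)m_{ij}$ is within $C|\zeta|$ of a non-negative number, so $|w|-\operatorname{Re}w\le C|\zeta|$. Let $\widetilde G$ be the generator with the rates $|w|$. Since $2|\zeta||n|\le|\zeta|^2|n|^2+1$, the right derivative of $|Y|$ satisfies
\[
\partial_s|Y|\le\widetilde G|Y|+C_1(|\zeta|^2|n|^2+1)|Y|+C|n|.
\]
Let $V(n)=\exp(L|\zeta|^2|n|)$, where $L|\zeta|^2\le1$. Migration does not change $V$, and the total coalescence rate is at least $\kappa|n|^2-C$. Thus $\widetilde GV\le(-\kappa L|\zeta|^2|n|^2+C)V$, with $\kappa$ and $C$ independent of $L$ and $\zeta$. Fix $L=C_1/\kappa$. On $\{|n|\le N\}$ both the initial value and the source term are at most $CN$. Comparison with $CNe^{Cs}V$ now gives
\[
|S(\zeta,n)|\le C|n|\exp(L|\zeta|^2|n|)
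\]
for $|\zeta|\le\eta$, where $\eta>0$ does not depend on $n$. Apply Cauchy's estimate on the circle $|\zeta|=\eta|n|^{-1/2}$.
\end{proof}

A \emph{cone} will mean a set $\{n\ne0:|n|\le R\min_in_i\}$ with $R$ fixed.

\begin{lemma}\label{l:cone}
On each cone,
\[
\kappa|n|^{-2}\le h_j(0,n)\le C\bigl(\theta|n|^{-1}+|n|^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
Taking differences in Eq.~(\ref{eq:S}) gives $-\partial_th=\cH h+g$, where $0\le g\le2\theta$ and
\[
(\cH f)_j=(G-c_jn_j)f_j+\sum_{k\ne j}m_{jk}(f_k-f_j).
\]
Also $h_j(\delta,n)\le\max_i\Lambda_\delta(e_i,e_j)\le C$.

\emph{Upper bound.} Fix $d\ge\max(2,8M/c_*)$ and put $u_j=1/(n_j+d)$. Direct calculation gives
\[
(D_j-n_j)u_j\le-\tfrac12(1-du_j),\qquad D_ju_j^2\le n_ju_j^2\le u_j,\qquad D_ju_j^3\le Cu_j^2.
\]
Moreover $B_{kl}w\le Cw$ for each monomial $w$ of degree at most three in the $u_i$. As $u_k\le1/d$, it follows that
\begin{equation}\label{eq:Hu}
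(\cH u)_j\le-c_*/4+Cu_j.
\end{equation}
It also follows that $(G-c_jn_j)u_j^2$ and $(G-c_jn_j)u_j^3$ are at most $Cu_j^2$. For $k\ne j$,
\begin{align*}
(G-c_jn_j)(u_ju_k^2)&\le-\tfrac12c_*u_k^2+Cu_ju_k+Cu_ju_k^2\\
&\le-\tfrac14c_*u_k^2+Cu_j^2+Cu_ju_k^2.
\end{align*}
Put $U=\sum_ku_k^2$, $L=\max(1,8M/c_*)$ and $V_j=u_j^2+Lu_jU$. Then $(G-c_jn_j)V_j\le-\frac14Lc_*U+CV_j$, while
\[
\sum_km_{jk}V_k\le M(1+L/d)U\le\tfrac14Lc_*U.
\]
Hence $\cH V\le CV$.

Write $s=\delta-t$ and $\rho=\rho(s,|n|)$. A coalescence increases $V_j$ and decreases $\rho$, and no other transition changes $\rho$. Therefore
\[
\cH(V\rho)\le\rho\,\cH V+V\,G\rho\le CV\rho+V\partial_s\rho.
\]
At $s=0$ we have $V_j\rho\ge(1+d)^{-2}$. Together with Eq.~(\ref{eq:Hu}), this shows that for large $C_0$ and $C_2$ the function $C_0e^{C_2s}(\theta u+V\rho)$ is a supersolution that dominates $h$ at $s=0$. At $s=\delta$, $\rho$ is bounded by Eq.~(\ref{eq:down}). The upper bound follows.

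\emph{Lower bound.} Dropping non-negative terms from the equation for $h_j$ gives
\[
h_j(0,n)\ge e^{-M\delta}\,\E_n\Bigl[\exp\Bigl(-\int_0^\delta c_jZ_{j,s}\,ds\Bigr)h_j(\delta,Z_\delta)\Bigr].
\]
By Jensen's inequality and Eqs.~(\ref{eq:low}) and (\ref{eq:down}),
\[
\log h_j(0,n)\ge-C-\E_n\int_0^\delta c_jZ_{j,s}\,ds.
\]
Now $G\log(n_j+1)\le-\frac12c_j(n_j-2)+M|n|/(n_j+1)$. Dynkin's formula therefore gives
\[
\E_n\int_0^\delta c_jZ_{j,s}\,ds\le2\log(n_j+1)+C+C\int_0^\delta\E_n\bigl[|Z_s|\,u_j(Z_s)\bigr]\,ds.
\]
Since $Gu_j^2\le Cu_j$, the function $v(s)=\E_nu_j(Z_s)^2$ satisfies $v'\le C\sqrt v$. Thus $\sqrt{v(s)}\le1/n_j+Cs$. By the Cauchy--Schwarz inequality and Eq.~(\ref{eq:down}), the last integrand is at most $C\min(|n|,1/s)(1/n_j+s)$. This is bounded on a cone, and the lower bound follows.
\end{proof}

We now let the sample size grow. Put $n=z/\eps$, where $z\in\Omega=(0,\infty)^P$. Let $\alpha=0$ if $\theta>0$ and $\alpha=1$ if $\theta=0$.

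The formula $h_j(0,n)=\int x^{n-e_1}\,d\nu_0^{1j}$ extends $h_j$ to a convex, coordinatewise non-increasing function of real $n>\one$. By Lemma \ref{l:cone}, the functions $\eps^{-1-\alpha}h_j(0,z/\eps)$ are locally bounded on $\Omega$, uniformly for small $\eps$. By convexity they are locally equicontinuous. Fix a sequence $\eps\to0$ along which they converge locally uniformly, for every $j$, to functions $\psi_j$. These are continuous, positive if $\theta=0$, non-increasing, and $O(|z|^{-1-\alpha})$ on cones. Summing the increments in Eq.~(\ref{eq:h}), we see that
\[
f_\eps(n)=\eps^{-\alpha}\bigl(S_0(n)-S_0(\lfloor1/\eps\rfloor\one)\bigr)
\]
converges, locally uniformly in $z=\eps n$, to a $C^1$ function $\Phi$ with $\partial\Phi/\partial z_j=\psi_j$. The operators $D_i$ and $B_{ij}$ annihilate constants, so under them we may always replace $S_0$ by $\eps^\alpha f_\eps$.

We need to apply these operators repeatedly, so we use weak convergence. For lattice functions $g_\eps$ and a distribution $g$ on $\Omega$, write $g_\eps\wto g$ if
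\[
\eps^P\sum_ng_\eps(n)\,\varphi(\eps,\eps n)\longrightarrow\langle g,\varphi(0,\cdot)\rangle
\]
for every $\varphi$ that is smooth on some $[0,\eps_0]\times\Omega$ and vanishes for $z$ outside a compact subset of $\Omega$. Locally uniform convergence to a continuous function implies this. Summation by parts moves $\eps D_i$ and $B_{ij}$ onto $\varphi$, replacing it by
\[
\frac{z_i(z_i+\eps)\varphi(\eps,z+\eps e_i)-z_i(z_i-\eps)\varphi(\eps,z)}{2\eps}
\]
and
\[
\frac{(z_i+\eps)\varphi(\eps,z+\eps e_i-\eps e_j)-z_i\varphi(\eps,z)}{\eps},
\]
respectively. These are again test functions of the same kind. Evaluating them at $\eps=0$ shows that $g_\eps\wto g$ implies
\begin{equation}\label{eq:lim}
\eps D_ig_\eps\wto-\frac{z_i^2}{2}\frac{\partial g}{\partial z_i},\qquad
B_{ij}g_\eps\wto\widehat B_{ij}g:=z_i\Bigl(\frac{\partial g}{\partial z_j}-\frac{\partial g}{\partial z_i}\Bigr).
\end{equation}
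In the coordinates $y_i=1/z_i$, the first limit is $\frac12\partial g/\partial y_i$. For a vector $\gamma$ and an array $\beta$, put
\[
\partial_\gamma=\frac12\sum_i\gamma_i\frac{\partial}{\partial y_i},\qquad\widehat B_\beta=\sum_{i\ne j}\beta_{ij}\widehat B_{ij}.
\]
From now on $c$ and $m$ denote the rates at time $0$. In particular, $g_\eps\wto g$ implies $\eps G_0g_\eps\wto\partial_cg$.

\begin{lemma}\label{l:limit}
If $\theta>0$, then $\psi_j=2\theta/(c_jz_j)$, and $\eps^rS_r\wto0$ for every $r\ge1$. If $\theta=0$, then $\psi_j=\omega_j/z_j^2$ for some constants $\omega_j>0$.
\end{lemma}

\begin{proof}
Induction on $r$, using Eqs.~(\ref{eq:rec}) and (\ref{eq:lim}), gives
\begin{equation}\label{eq:Sr}
\eps^{r-\alpha}S_r\wto\frac{(-1)^r}{r!}\,\partial_c^{\,r-1}\bigl(\partial_c\Phi+\theta|z|\bigr),\qquad r\ge1;
\end{equation}
the terms with $l\ge1$ in Eq.~(\ref{eq:rec}) carry a spare factor $\eps^l$. By Lemma \ref{l:time}, the limit is zero for $r=5$. Put $\Phi_0=-\sum_i(2\theta/c_i)\log y_i$, so that $\partial_c\Phi_0=-\theta|z|$. Then $\partial_c^5(\Phi-\Phi_0)=0$. Hence the continuous function
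\[
\chi_j=-\frac{\partial(\Phi-\Phi_0)}{\partial y_j}=z_j^2\psi_j-\frac{2\theta z_j}{c_j}
\]
is a polynomial in $s$ along each half-line $y+sc$, $s\ge0$. Along such a half-line, $z$ stays in a cone and tends to zero.

If $\theta>0$, then $\chi_j=O(|z|)$ tends to zero, so it vanishes identically. This gives $\psi_j$. It also gives $\partial_c\Phi+\theta|z|=0$, so all the limits in Eq.~(\ref{eq:Sr}) are zero.

If $\theta=0$, then $\chi_j$ is bounded, and hence constant, on each half-line. Given $y$ and $y'$, choose $s_0\ge0$ with $y'\le y+s_0c$. The function $\psi_j=y_j^2\chi_j$ is non-decreasing in $y$. So for all $s\ge0$,
\[
(y_j'+sc_j)^2\chi_j(y')\le\bigl(y_j+(s+s_0)c_j\bigr)^2\chi_j(y).
\]
Letting $s\to\infty$ gives $\chi_j(y')\le\chi_j(y)$. Thus $\chi_j$ is a constant, and it is positive because $\psi_j$ is.
\end{proof}

The following observation will turn differential identities into equations for the rates.

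\begin{lemma}\label{l:pole}
Let $F$ be a Laurent polynomial in $y$, and let $v_1,\dots,v_s$ be vectors with positive entries. If $\partial_{v_1}\cdots\partial_{v_s}F=0$, then $F$ is a polynomial.
\end{lemma}

\begin{proof}
If $F$ has a pole of order $k\ge1$ along $y_i=0$, then $\partial_vF$ has a pole of order exactly $k+1$ there, for every $v$ with positive entries.
\end{proof}

\subsection{Identifiability of the rates with mutation}

In this subsection and the next we compare epochs of two histories with $S_0=S_0'$. Both have the same function $\Phi$. Write
\[
\Delta_l=G_l-G_l'=\sum_i\gamma_i^{(l)}D_i+\sum_{i\ne j}\beta_{ij}^{(l)}B_{ij}.
\]
As the rates are analytic, they agree on the common part of the two epochs if every $\Delta_l$ is zero.

\begin{proposition}\label{p:mut}
If $\theta=\theta'>0$ and $S_0=S_0'$, then $\Delta_l=0$ for all $l$.
\end{proposition}

\begin{proof}
Lemma \ref{l:limit} gives $c=c'$, that is, $\gamma^{(0)}=0$. Suppose that the proposition fails. Let $p\ge1$ be the least integer for which $\gamma=\gamma^{(p)}$ and $\beta=\beta^{(p-1)}$ are not both zero. The differences $w_r=S_r-S_r'$ satisfy $w_0=0$ and
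\[
(r+1)w_{r+1}=-\sum_{l=0}^rG_l'w_{r-l}-\sum_{l=0}^r\Delta_lS_{r-l}.
\]
Thus $w_r=0$ for $r<p$. Multiply the recursion by $\eps^{r+1-p}$, and recall that $\eps^kS_k\wto0$ for $k\ge1$. Only two contributions from the second sum survive in the limit. They are $\Delta_{p-1}S_0\wto\widehat B_\beta\Phi$, for $r=p-1$, and $\eps\Delta_pS_0\wto\partial_\gamma\Phi$, for $r=p$. By induction, $\eps^{r-p}w_r\wto W_r$ for $r\ge p$, where
\begin{align*}
pW_p&=-\widehat B_\beta\Phi,\\
(p+1)W_{p+1}&=-\partial_cW_p-\partial_\gamma\Phi,\\
(r+1)W_{r+1}&=-\partial_cW_r\qquad(r>p).
\end{align*}
Lemma \ref{l:time}, applied to both histories, shows that $W_r=0$ for $r>2p+2$. So a power of $\partial_c$ annihilates $F=\partial_c\widehat B_\beta\Phi-p\,\partial_\gamma\Phi$.

By Lemma \ref{l:limit}, $\widehat B_{ij}\Phi=2\theta\bigl(y_j/(c_jy_i)-1/c_i\bigr)$. Therefore
\[
F=\theta\sum_{i\ne j}\beta_{ij}\Bigl(\frac1{y_i}-\frac{c_iy_j}{c_jy_i^2}\Bigr)+p\theta\sum_i\frac{\gamma_i}{c_iy_i}.
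\]
By Lemma \ref{l:pole}, $F$ has no poles. The coefficients of $y_j/y_i^2$ give $\beta=0$, and those of $1/y_i$ then give $\gamma=0$. This is a contradiction.
\end{proof}

\subsection{Identifiability of the rates without mutation}

Without mutation, the limit $\Phi$ is affine in $y$ and does not reveal even the current population sizes. The rates appear one order later, and we extract them with a commutator. We first remove the freedom in the clock by using $\int_0^t\sum_ic_i$ as the new time. The rates remain analytic, and now $\sum_ic_i(t)=1$.

\begin{proposition}\label{p:drift}
Suppose that $\theta=\theta'=0$, that $\sum_ic_i(t)=\sum_ic_i'(t)=1$, and that the migration graph of $T$ is connected at time $0$. If $S_0=S_0'$, then $\Delta_l=0$ for all $l$.
\end{proposition}

\begin{proof}
A \emph{letter} is an operator $X=\sum\gamma_iD_i+\sum\beta_{ij}B_{ij}$; for it we write $\partial_X=\partial_\gamma$ and $\widehat B_X=\widehat B_\beta$. A \emph{word} is a non-empty product of letters. We claim that, for words $X=X_1\cdots X_p$ and $Y=Y_1\cdots Y_q$,
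\begin{equation}\label{eq:comm}
\eps^{p+q-1}(XY-YX)f_\eps\wto
\prod_{i<p}\partial_{X_i}\prod_{j<q}\partial_{Y_j}\,
\bigl(\partial_{X_p}\widehat B_{Y_q}-\partial_{Y_q}\widehat B_{X_p}\bigr)\Phi.
\end{equation}
To see this, expand each letter into its $D$-part and its $B$-part. The terms with only $D$'s cancel exactly, because the $D_i$ commute. Terms with two or more $B$'s tend to zero by Eq.~(\ref{eq:lim}). A term with one $B$ converges to the corresponding product of limit operators applied to $\Phi$. By Lemma \ref{l:limit}, each $\partial\Phi/\partial y_i=-\omega_i$ is constant, so this product is zero unless $B$ acts first. This proves Eq.~(\ref{eq:comm}). Note that its right side vanishes if $X_p=Y_q$.

By Eq.~(\ref{eq:rec}), $S_r=Q_rS_0$, where $Q_0=I$ and $(r+1)Q_{r+1}=-\sum_lG_lQ_{r-l}$. Thus $Q_r$ is $(-G_0)^r/r!$ plus a linear combination of shorter words. Define $Q_r'$ similarly and put $E_r=Q_r-Q_r'$. Then
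\[
(r+1)E_{r+1}=-\sum_lG_l'E_{r-l}-\sum_l\Delta_lQ_{r-l}.
\]
Suppose that some $\Delta_k\ne0$. Take the least such $k$, and write $\gamma=\gamma^{(k)}$ and $\beta=\beta^{(k)}$. Then $E_r=0$ for $r\le k$. By induction, for $r>k$,
\[
E_r=\frac{(-1)^{r-k}k!}{r!}\,(G_0')^{r-k-1}\Delta_k+\cdots,
\]
where each omitted word either has length $r-k$ and ends in $G_0$, or is shorter. It follows from Eq.~(\ref{eq:comm}) that $\eps^{2r-k-1}(Q_rE_r-E_rQ_r)f_\eps$ converges weakly to a non-zero multiple of
\[
\partial_c^{\,r-1}\partial_{c'}^{\,r-k-1}F,\qquad F=\bigl(\partial_c\widehat B_\beta-\partial_\gamma\widehat B_m\bigr)\Phi.
\]

On the other hand, $S_0=S_0'$ gives
\[
\eps(Q_rE_r-E_rQ_r)f_\eps=Q_r(S_r-S_r')-E_rS_r.
\]
By Lemma \ref{l:time}, $\eps^{r/2+2}S_r$ and $\eps^{r/2+2}S_r'$ tend to zero locally uniformly. The words in $Q_r$ and $E_r$ have at most $r$ letters. So the right side, multiplied by $\eps^{3r/2+2}$, tends weakly to zero. If $r\ge2k+8$, then $2r-k-2\ge3r/2+2$, and hence $\partial_c^{\,r-1}\partial_{c'}^{\,r-k-1}F=0$.

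Now $\widehat B_{ij}\Phi=\omega_jy_j^2/y_i-\omega_iy_i$. Up to an additive constant, therefore,
\[
F=\sum_{i\ne j}\omega_j\Bigl[(c_j\beta_{ij}-\gamma_jm_{ij})\frac{y_j}{y_i}-(c_i\beta_{ij}-\gamma_im_{ij})\frac{y_j^2}{2y_i^2}\Bigr].
\]
By Lemma \ref{l:pole}, $F$ has no poles. As $\omega_j>0$, we obtain
\begin{equation}\label{eq:ratio}
c_i\beta_{ij}=\gamma_im_{ij},\qquad c_j\beta_{ij}=\gamma_jm_{ij}\qquad(i\ne j).
\end{equation}
Thus $\gamma_i/c_i=\gamma_j/c_j$ whenever $m_{ij}>0$. By connectedness, $\gamma$ is a multiple of $c$. The choice of clock gives $\sum_i\gamma_i=0$, so $\gamma=0$. Eq.~(\ref{eq:ratio}) then gives $\beta=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the theorem]
By consistency under subsampling, the constant of proportionality is the same for all sample sizes. Rescale $(\theta',\mu')$ so that $S(0,\cdot)=S'(0,\cdot)$. By Lemmas \ref{l:cone} and \ref{l:limit}, $Nh_1(0,N\one)\to0$ if and only if $\theta=0$. So $\theta$ and $\theta'$ are both positive or both zero. In the first case choose the unit of time in $T'$ so that $\theta'=\theta$. In the second, choose both clocks so that the coalescence rates sum to one. Insert trivial boundaries so that the histories have the same boundaries until one of them reaches its root.

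Suppose that $S=S'$ at the start of an epoch. By Proposition \ref{p:mut} or \ref{p:drift}, the rates agree throughout it. Uniqueness for the finite linear systems (\ref{eq:S}) gives $S=S'$ at its end. By Proposition \ref{p:event}, the events there agree, and $S=S'$ on the older side. In particular, if one history has reached its root then so has the other, and their folded root measures agree. Otherwise we continue with the next epoch.
\end{proof}

\subsection{Identifiability from finite samples}

Let $\{T_\vartheta:\vartheta\in\Theta\}$ be a family of histories of $P$ populations, where $\Theta$ is a compact subset of a Euclidean space. Call it \emph{analytic} if all the functions $S_\vartheta(n)=S_\vartheta(0,n)$ extend real-analytically in $\vartheta$ to one neighbourhood of $\Theta$. By Eqs.~(\ref{eq:S}) and (\ref{eq:event}), this holds for the usual models with constant or exponential epochs and a Beta or equilibrium root measure. Zero migration rates are allowed. A finite union of analytic families, possibly with different topologies, is again analytic: place their parameter sets apart.

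\begin{corollary}
Suppose that each member of an analytic family satisfies (a) or (b). Then there is $N$ such that the distribution of the folded allele-counts at a polymorphic site, in a sample of $N$ lineages per population, identifies the member up to equivalence. As the number of independent polymorphic sites grows, almost surely every limit point of the maximum likelihood estimator is equivalent to the true history.
\end{corollary}

\begin{proof}
Put $n^\circ=e_1+e_2$ and
\[
F_n(\vartheta,\vartheta')=S_\vartheta(n)S_{\vartheta'}(n^\circ)-S_{\vartheta'}(n)S_\vartheta(n^\circ).
\]
Cover $\Theta\times\Theta$ by finitely many compact boxes near which all the $F_n$ are analytic. The ring of germs of real-analytic functions along a compact box is Noetherian \cite{f67}. So there is $N\ge1$ such that, on $\Theta\times\Theta$, the vanishing of $F_n$ for all $n\le N\one$ implies the vanishing of every $F_n$. As in \cite{r13}, random subsampling turns the distribution for the sample $N\one$ into distributions for smaller samples. It therefore determines $S_\vartheta(n)/S_\vartheta(n^\circ)$ for $n\le N\one$. Two members with the same distribution thus have proportional spectra for all sample sizes, and the theorem applies.

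The finitely many cell probabilities $p_\vartheta$ are continuous, and positive by Eq.~(\ref{eq:low}). If $\vartheta_0$ is the true value, the average log-likelihood converges almost surely, uniformly on $\Theta$, to $\sum p_{\vartheta_0}\log p_\vartheta$. This limit is maximal exactly when $p_\vartheta=p_{\vartheta_0}$.
\end{proof}

\section{Discussions}

With mutation, the joint spectrum determines when gene flow began and ended, its direction and strength, and whether it was continuous or a pulse. It does so jointly with the tree and the size history of every branch, and without any model for the root distribution. The folded spectrum of the root population is recovered too, so the single-population results of \cite{bs14} can be applied to times before the first split.

Without mutation, \cite{r13} covers trees with no migration, and our theorem covers connected histories, distinguishing them from all other histories. The intermediate case remains open, because isolated groups of populations each have their own clock. Even there, Eq.~(\ref{eq:ratio}) with $k=0$ does not use connectedness. It shows that the current ratios $m_{ij}/c_i$ are always identifiable, as is $c_j/c_i$ whenever $m_{ij}>0$. We have not treated ghost populations, for which the step from one epoch to the next loses information.

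The sample size in the corollary is not explicit. No fixed size, such as the two lineages of \cite{r13}, can serve for all histories. A spectrum with $N$ lineages per population has fewer than $(N+1)^P$ entries, so by invariance of domain it cannot identify an open family with more free parameters than that. An explicit bound in terms of the number of epochs would be valuable. So would rates of estimation, which can be slow even for a single population \cite{ts15}.

\end{document}
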